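\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\lms}{\{\!\!\{}
\newcommand{\rms}{\}\!\!\}}
\newcommand{\I}{\mathbf{i}}
\newcommand{\Col}{\mathbf{C}}
\newcommand{\CG}{\mathbf{C}_{\mathcal{G}}}
\newcommand{\embed}{\mathbf{Embed}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trdeg}{trdeg}

\title{A Short Completeness Proof for Euclidean\\ Weisfeiler--Leman Tests and Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An invariant model for point clouds is \emph{complete} if it confuses two clouds only when they differ by a permutation and a rigid motion. Hordan, Amir, Gortler and Dym proved that one iteration of $3$-WL on the Gram matrix is complete in $\RR^3$, that the same holds for an oriented variant of $2$-WL, and that a network of width $6n+1$ realizes the latter test for almost all parameters. We give a shorter, self-contained proof of all three statements. The two tests are handled by one argument which reconstructs no coordinates: each message yields a congruence, and these congruences must agree on the whole cloud. The network is handled by a single count of transcendence degrees, which removes all semi-algebraic geometry from the proof.
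\end{abstract}

\section{Introduction}

A point cloud $X=(x_1,\ldots,x_n)\in\RR^{3\times n}$ describes the same shape after its points are relabeled or rotated together. A common way to respect these symmetries is to regard the Gram matrix of $X$ as a weighted graph, and to process it with a Weisfeiler--Leman (WL) test or a graph neural network (GNN). The output is then invariant, and one would like it to be \emph{complete} as well, so that it determines the shape.

\citet{hordan2024complete} showed that this is possible at polynomial cost. They proved completeness for one iteration of the \emph{vanilla $3$-EWL} test, for one iteration of the cheaper \emph{$2$-SEWL} test, and for a continuous network of width $6n+1$ that simulates $2$-SEWL.

Their argument for vanilla $3$-EWL is already short. It aligns a spanning triple of one cloud with a triple of the other, shows that the clouds have equal rank, and recovers each point from its projections. For $2$-SEWL a separate and longer argument completes a pair of points to a frame, computes the Gram matrix of that frame, and checks ranks, spans and degenerate clouds. The network is the deepest part. Its proof applies the separation theorem of \citet{dym2024low} at each layer, and links the layers using the dimension theory of semi-algebraic maps, a symmetrization of the domain, and Fubini's theorem. This suggests two questions.

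\medskip
\noindent\textbf{Question 1} Can both tests be proved complete at once, without reconstructing the cloud in a frame?

\medskip
\noindent\textbf{Question 2} Can the same network, at the same width, be proved complete without a general separation theorem or real algebraic geometry?

\medskip
Both answers are positive. For Question 1, a message from a point to a tuple determines the enlarged tuple up to congruence. Matching messages therefore gives one congruence per point. These congruences agree on the tuple, and for a suitable tuple this forces them to agree on the cloud.

For Question 2, two clouds have $6n$ coordinates between them. If a layer has $6n+1$ channels with algebraically independent weights, then some channel remains algebraically independent of those coordinates. That channel alone is a perfect hash function for the two clouds.

In summary:
\begin{enumerate}
\item We prove the completeness of vanilla $3$-EWL and $2$-SEWL by one argument, for all clouds and after one iteration (Theorem~\ref{thm:tests}).
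\item We prove that the networks of width $6n+1$ are complete whenever their parameters are algebraically independent, and so for almost all parameters (Theorem~\ref{thm:net}).
\end{enumerate}
The saving is modest for vanilla $3$-EWL alone, and largest for $2$-SEWL and the network. Beyond linear algebra, we use the basic properties of transcendence degree and the fact that a nonzero polynomial vanishes on a null set. The separate result of \citet{hordan2024complete} on $1$-EWL and generic clouds is not discussed here.

\subsection{Related Work}

\paragraph{Euclidean WL}
The idea that the color of one well-chosen tuple determines the cloud is taken from \citet{hordan2024complete}. It also appears in \citet{li2023distance}, who observe that a message to a $k$-tuple determines the distances within a $(k+1)$-tuple. \citet{dellerose2023three} prove that, given only distances in $\RR^d$, one iteration of $d$-WL or three iterations of $(d-1)$-WL are complete. Those tests start from less information, and we do not reprove these results. Our choice of tuple follows the classical notion of a \emph{base} of a group action \citep{sims1970}, which also underlies individualization arguments in graph isomorphism.

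\paragraph{Other complete constructions}
\citet{nigam2024completeness} use frames built from pairs of points. \citet{dym2026complete} obtain completeness from node features alone, using cross-product frames and a classification of the clouds on which these degenerate. \citet{hordan2026degree} bound the degree of separating polynomials by comparing ranks and determining a Gram matrix from its leading rows.

\paragraph{Injective multiset functions}
The embeddings we analyze are those of \citet{dym2024low}. Their theorem was extended to analytic families by the finite witness theorem of \citet{amir2023neural}, on which the uniform separation results of \citet{hordan2024weisfeiler} and \citet{dym2026complete} rest. An earlier result of this kind is due to \citet{sontag2002}. These works use the dimension theory of semi-algebraic or subanalytic sets. The observation that the width need not grow with the depth is due to \citet{hordan2024complete}.

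\paragraph{Algebraic independence}
Reading ``generic'' as ``algebraically independent'' is customary in rigidity theory \citep{connelly2005}. The count in Lemma~\ref{lem:hash} is standard algebra, known in model theory as the bound of weight by rank, and related ideas have been applied to parameter identifiability \citep{ovchinnikov2022}. For GNNs on combinatorial graphs, \citet{bravo2024} use linear independence over $\QQ$, and \citet{kojelis2026} use algebraic independence. Our contribution is to apply the count, layer by layer, to a continuum of inputs.

\subsection*{Mathematical Notation}

We write $[n]=\{1,\ldots,n\}$ and use $\lms\cdot\rms$ for multisets. For $\I=(i_1,\ldots,i_k)\in[n]^k$, with repetitions allowed, $X_\I$ is the matrix with columns $x_{i_1},\ldots,x_{i_k}$. Let $H$ be $O(3)$ or $SO(3)$. Two clouds $X,Y$ are \emph{$H$-equivalent} if there are $R\in H$ and $\sigma\in S_n$ with $Rx_j=y_{\sigma(j)}$ for all $j$. To include translations, center both clouds first.

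For a field $E\subseteq\RR$ and a finite list $p$ of reals, $E(p)$ is the field they generate. The list is \emph{algebraically independent} over $E$ if no nonzero polynomial with coefficients in $E$ vanishes at $p$. The \emph{transcendence degree} $\trdeg(L/E)$ is the largest length of such a list in the extension $L$. We use three textbook facts \citep[Chapter VIII]{lang2002}:
\begin{itemize}
\item Transcendence degree is additive in towers of fields.
\item $\trdeg(E(p)/E)$ is at most the length of $p$, with equality exactly when $p$ is algebraically independent over $E$.
\item If $(p,q)$ is algebraically independent over $E$, then $q$ is algebraically independent over $E(p)$.
\end{itemize}

\section{Euclidean WL Tests}\label{sec:tests}

We recall the tests of \citet{hordan2024complete}. Each colors the tuples $\I\in[n]^k$, starting from the Gram matrices $\Col_{(0)}(\I)=X_\I^{\top}X_\I$. At time $t$, every index $j\in[n]$ sends a message $N_j^{(t)}(\I)$ to every tuple.

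\paragraph{Vanilla $3$-EWL} Here $k=3$, the group is $H=O(3)$, and
\[
N_j^{(t)}(\I)=\bigl(\Col_{(t)}(j,i_2,i_3),\ \Col_{(t)}(i_1,j,i_3),\ \Col_{(t)}(i_1,i_2,j)\bigr).
\]

\paragraph{$2$-SEWL} Here $k=2$, the group is $H=SO(3)$, and
\[
N_j^{(t)}(\I)=\bigl(\Col_{(t)}(j,i_2),\ \Col_{(t)}(i_1,j),\ \det(x_{i_1},x_{i_2},x_j)\bigr).
\]

Both tests perform $T\ge1$ updates and then compute a global value:
\begin{align}
\Col_{(t+1)}(\I)&=\Bigl(\Col_{(t)}(\I),\ \embed^{(t)}\lms N_j^{(t)}(\I)\mid j\in[n]\rms\Bigr),\qquad 0\le t<T,\label{eq:update}\\
\CG(X)&=\embed^{(T)}\lms \Col_{(T)}(\I)\mid \I\in[n]^k\rms.\label{eq:readout}
\end{align}
When $X$ is compared with $Y$, each $\embed^{(t)}$ may be any function that is injective on the finitely many multisets it receives in the two runs. Hashing the pair in \eqref{eq:update} once more would not change which colors are equal.

\section{Both Tests are Complete}

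We need the classical fact that a Gram matrix determines an ordered tuple up to congruence.

\begin{lemma}\label{lem:gram}
If $U,V\in\RR^{d\times m}$ satisfy $U^{\top}U=V^{\top}V$, then $RU=V$ for some $R\in O(d)$. If also $m=d$ and $\det U=\det V$, then $R$ can be taken in $SO(d)$.
\end{lemma}

\begin{proof}
Since $\|Uc\|=\|Vc\|$ for all $c$, the rule $Uc\mapsto Vc$ is a well-defined isometry between the column spaces. Extend it to $R$ by matching orthonormal bases of their orthogonal complements. If $\det U=\det V\neq0$, then $\det R=1$. If $\det U=0$, these bases are nonempty, and negating one basis vector if necessary gives $\det R=1$.
\end{proof}

\begin{theorem}[\citealp{hordan2024complete}]\label{thm:tests}
Let $X,Y\in\RR^{3\times n}$ and $T\geq1$. For vanilla $3$-EWL with $H=O(3)$, and for $2$-SEWL with $H=SO(3)$, we have $\CG(X)=\CG(Y)$ exactly when $X$ and $Y$ are $H$-equivalent.
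\end{theorem}

\begin{proof}
Elements of $H$ preserve all colors and messages, and relabeling only permutes them. So equivalent clouds receive the same value.

For the converse, choose $\I\in[n]^k$ such that
\begin{equation}\label{eq:base}
\text{any two elements of $H$ that agree on $X_\I$ agree on all of $X$.}
\end{equation}
If $\rank X\le k$, take $k$ points with the same span as $X$. Otherwise $k=2$, and any two linearly independent points will do, since rotations that agree on them also agree on their cross product.

If $\CG(X)=\CG(Y)$, then some tuple $\I'$ of $Y$ has the same color as $\I$ at time $T$, and hence at time $1$. So their initial colors agree, and for some $\sigma\in S_n$ the message $N^{(0)}_j(\I)$ in $X$ equals the message $N^{(0)}_{\sigma(j)}(\I')$ in $Y$ for all $j$. Entry by entry, these equalities say that $(X_\I,x_j)$ and $(Y_{\I'},y_{\sigma(j)})$ have the same Gram matrix and, for $2$-SEWL, the same determinant. By Lemma~\ref{lem:gram}, for each $j$ there is $R_j\in H$ with
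\[
R_jX_\I=Y_{\I'}\qquad\text{and}\qquad R_jx_j=y_{\sigma(j)}.
\]
All the $R_j$ agree on $X_\I$, so \eqref{eq:base} gives $R_1x_j=R_jx_j=y_{\sigma(j)}$ for every $j$.
\end{proof}

The proof never examines the rank or span of $Y$, and it allows repeated points, zero points and $n<k$.

\section{Complete GNNs}

A network must use the same continuous $\embed$ functions for every pair of clouds. We first give a criterion for such a function to be injective, and then apply it to each layer.

\subsection{Multiset Injective Functions over a Field}

Let $\Psi:\RR^M\to\RR^M$ be either sorting or the power-sum map $z\mapsto(\sum_j z_j^r)_{r=1}^M$. In both cases $\Psi(z)=\Psi(z')$ exactly when $z'$ is a permutation of $z$; for power sums this follows from Newton's identities. In both cases \emph{the entries of $\Psi(z)$ lie in every field containing the entries of $z$}. Following \citet{dym2024low}, for $u_1,\ldots,u_M\in\RR^D$ define
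\[
\embed_\theta\lms u_1,\ldots,u_M\rms=\Bigl(\bigl\langle b_s,\Psi(a_s^{\top}u_1,\ldots,a_s^{\top}u_M)\bigr\rangle\Bigr)_{s=1}^K .
\]
The parameter $\theta$ consists of $K$ \emph{channels} $(a_s,b_s)\in\RR^D\times\RR^M$. We call $K$ the \emph{width}.

\begin{lemma}\label{lem:hash}
Let $E\subseteq L\subseteq\RR$ be fields, where $L$ is generated over $E$ by $m<K$ numbers. If $\theta$ is algebraically independent over $E$, then $\embed_\theta$ is injective on multisets of $M$ vectors from $L^D$.
\end{lemma}

\begin{proof}
Some channel is algebraically independent over $L$. Otherwise, when the channels are adjoined to $L$ one at a time, each raises the transcendence degree by at most $D+M-1$. This gives
\[
K(D+M)\le\trdeg(L(\theta)/E)\le m+K(D+M-1),
\]
contrary to $m<K$.

Let $(a,b)$ be such a channel, and suppose it takes the same value on $\lms u_j\rms$ and $\lms v_j\rms$, where $u_j,v_j\in L^D$. Then
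\[
\bigl\langle b,\ \Psi(a^{\top}u_1,\ldots,a^{\top}u_M)-\Psi(a^{\top}v_1,\ldots,a^{\top}v_M)\bigr\rangle=0 .
\]
This is a linear relation among the entries of $b$ with coefficients in $L(a)$, so its coefficients vanish. Hence there is a permutation $\sigma$ with $a^{\top}(u_j-v_{\sigma(j)})=0$ for all $j$. These are linear relations among the entries of $a$ with coefficients in $L$, so $u_j=v_{\sigma(j)}$.
\end{proof}

\subsection{Completeness of 2-SEWLnet}

Fix one of the two tests and $T\ge1$. Let $F_\phi:\RR^{3\times n}\to\RR^{6n+1}$ be the function obtained from \eqref{eq:update} and \eqref{eq:readout} by taking $\embed^{(t)}=\embed_{\theta_t}$ of width $K=6n+1$, where $\phi=(\theta_0,\ldots,\theta_T)$. It is continuous and piecewise polynomial. For $2$-SEWL with sorting, this is the \emph{$2$-SEWLnet} of \citet{hordan2024complete}, and the last sentence of the next theorem is their result.

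\begin{theorem}\label{thm:net}
If $\phi$ is algebraically independent over $\QQ$, then for all $X,Y\in\RR^{3\times n}$ we have $F_\phi(X)=F_\phi(Y)$ exactly when $X$ and $Y$ are $H$-equivalent. In particular, $F_\phi$ is complete for Lebesgue almost every $\phi$.
\end{theorem}

\begin{proof}
Fix $X,Y$ and a layer $t\in\{0,\ldots,T\}$. Put $E=\QQ(\theta_0,\ldots,\theta_{t-1})$, and let $L$ be generated over $E$ by the $6n$ coordinates of $X$ and $Y$. Then $\theta_t$ is algebraically independent over $E$. Every number entering layer $t$ lies in $L$, since it is computed from coordinates and earlier parameters by ring operations and reordering. By Lemma~\ref{lem:hash}, the layer is injective on the multisets it receives from $X$ and $Y$. This holds for every $t$, so Theorem~\ref{thm:tests} applies.

The remaining parameters $\phi$ lie in the zero sets of the countably many nonzero polynomials over $\QQ$, and so form a null set.
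\end{proof}

The useful channel depends on $X$ and $Y$, but the condition on $\phi$ does not. This is why one choice of parameters serves all pairs.

\subsection*{Future Work}
Lemma~\ref{lem:hash} uses the fact that sorting and power sums stay within the field generated by their inputs. Analytic activations do not, so the lemma does not replace the finite witness theorem of \citet{amir2023neural} in general. It would be interesting to find an equally short argument for those networks.

\appendix
\section{Extensions}

The extensions given by \citet{hordan2024complete} follow from the same proofs.

\subsection{General Dimension}
In $\RR^d$ with $d\ge3$, the vanilla $d$-EWL test has $k=d$ and $H=O(d)$, and the $(d-1)$-SEWL test has $k=d-1$ and $H=SO(d)$. The message from $j$ lists the colors of the $k$ tuples obtained by substituting $j$ into one position of $\I$. For $(d-1)$-SEWL it also contains $\det(X_\I,x_j)$.

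In the proof of Theorem~\ref{thm:tests}, only the choice of $\I$ when $\rank X>k$ needs a comment. In that case $k=d-1$, and we take any $d-1$ linearly independent points. They span a hyperplane, and the identity is the only rotation fixing a hyperplane pointwise, so \eqref{eq:base} holds. Two clouds now have $2dn$ coordinates, so Theorem~\ref{thm:net} holds with width $2dn+1$.

\subsection{Reflections}
Fix $R_0\in O(d)$ with $\det R_0=-1$. The $(d-1)$-EWL test, which is $2$-EWL when $d=3$, returns a hash of $\lms\CG(X),\CG(R_0X)\rms$, where $\CG$ is the $(d-1)$-SEWL value. The $O(d)$-equivalence class of $X$ is the union of the $SO(d)$-equivalence classes of $X$ and $R_0X$. It therefore determines, and is determined by, this unordered pair of classes. By the completeness of $(d-1)$-SEWL, the test records exactly this pair, and so it is complete for $O(d)$.

\end{document}
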